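# Fundamental Limits of Template Updating in Identification Systems With Secret Binding Under Noisy Enrollment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yachongka and Yagi (2019) determined the capacity region of biometric identification with a chosen secret and noisy enrollment. Its template rate can exceed that for noiseless enrollment by an arbitrarily large factor. We ask how much of this excess can be removed if the template is rewritten after each visit, using the old template, the new scan, and the secret. Nothing else is stored, every version must support the same identification and secrecy rates, and leakage is measured for one version at a time. We assume finite alphabets, strictly positive channels, and a sum of identification and secrecy rates strictly between zero and the identification capacity. We show that after $k$ scans the template and privacy-leakage rates can be within $O(1/k)$ of their noiseless-enrollment values. We also prove a lower bound of matching order: the excess template rates of the first $K$ versions always add up to $\Omega(\log K)$. In contrast, the excess is exponentially small if all scans are encoded at once. More generally, for a positive nonincreasing sequence $b_k\to0$, an excess of $O(b_k)$ is achievable if and only if $\log(1/b_k)=O(b_1+\dots+b_k)$.

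## I. Introduction

A biometric identification system (BIS) keeps a template for each enrolled individual and uses these templates to decide who produced a fresh scan. Willems et al. [1] found the largest rate of individuals that can be distinguished, and Tuncel [2] found its trade-off with the template rate. Ignatenko and Willems [3] added a secret key and a privacy constraint. In their chosen-secret model (CS-BIS), the key is selected independently of the bio-data and is bound to the template.

Günlü and Kramer [4] treated noisy enrollment for one individual, including several measurements that are available simultaneously. Yachongka and Yagi [5] characterized the capacity region of the CS-BIS under noisy enrollment. Strong secrecy [6] and Gaussian sources [7] were treated later. In these models a template is written once, and part of it is spent on describing the enrollment noise.

A working system, however, receives a new scan at every visit, and using such scans to update templates is an established practice [8]. The CS-BIS suits this well, because the key can stay the same while the description of the bio-data changes. The difficulty is that evidence collected over several visits must itself be kept in the template.

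In this paper, we determine how far and how fast updating can improve the template rate of [5]. We require that

1. the template is the only record kept between visits,
2. every version supports the same identification and secrecy rates, and
3. every version, taken by itself, satisfies the leakage constraints of [5].

For strictly positive channels and a positive sum rate below the identification capacity, the limit is exactly the template rate for noiseless enrollment. The smallest total excess over the first $K$ versions is $\Theta(\log K)$. We also characterize, up to constant factors, all achievable monotone bounds on the convergence.

Several works outside biometrics are close to ours. Draper and Wornell [9] studied serial networks, in which each agent combines its observation with a rate-limited message from its predecessor. Cover [10] showed that a finite memory with time-varying updates can test hypotheses with vanishing error; see [11] for a survey. Our converse uses the information cost that Braverman, Garg, and Woodruff [12] introduced for the streaming coin problem, and a direct-sum reduction of the kind used there; see also [13]. Their lower bound concerns the majority of $K$ fair bits, which corresponds to a bias of order $K^{-1/2}$. In our problem the hypotheses are a constant distance apart, so one sample already gives a constant advantage. The growing cost comes only from *keeping* an advantage over time. Lemma 5, which bounds this cost, is our main technical contribution.

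Section II gives the notation and the model, and Section III states the results. They are proved in Section IV, and Section V concludes.

## II. Notation and Model Descriptions

### A. Notation

All random variables (RVs) take finitely many values. Logarithms are natural, and $[a,b]$ is the set of integers from $a$ to $b$. We write $d(p,q)=\frac12\sum|p-q|$ and $\chi^2(p\|q)=\sum(p-q)^2/q$, so that $d^2\le\chi^2$. The sequence $X^n$ with its $t$th symbol removed is $X_{\sim t}$.

For a pair $(A,Z)$ and $0\le r\le I(A;Z)$, define
$$\rho_A(r)=\min\{I(A;U):\ U-A-Z,\ I(Z;U)\ge r\}.\tag{1}$$
This function is continuous, convex, and nondecreasing, and $|\mathcal U|\le|\mathcal A|+1$ suffices [14]. Since $\rho_A(0)=0$ and $\rho_A(r)\ge r$, the convex function $\rho_A(r)-r$ is also nondecreasing.

### B. Model Descriptions

There are $M_I$ individuals. Each has a bio-data sequence $X^n$, drawn i.i.d. from $P_X$, and an independent secret $S$, uniform on $[1,M_S]$. Different individuals are independent. All scans of one individual are conditionally independent given $X^n$.

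(I) *Enrollment Phase*: The first scan $Y_1^n$ is obtained through the memoryless channel $P_{Y|X}$. The template $J_1=f_1(Y_1^n,S)$ is stored.

(II) *Identification Phase*: An unknown individual $W$ presents a fresh scan $Z^n$, obtained through the memoryless channel $P_{Z|X}$. From $Z^n$ and the current templates, the decoder estimates $W$ and its secret $S(W)$.

(III) *Update Phase*: Denote the scans from an individual's successive visits by $Y_2^n,Y_3^n,\dots$. Each is obtained through $P_{Z|X}$. After a visit, the old template and the scan are erased and replaced by
$$J_k=f_k(J_{k-1},Y_k^n,S)\in[1,M_{J,k}].$$
We call $k$ the *age* of the template and let $J_0$ be a constant. The decoder knows the ages, which may differ between individuals.

**Remark 1.** The update is given the true index and secret, which the decoder has just reproduced with high probability. Our codes are deterministic, but the converse also allows each $f_k$ to use fresh private randomness.

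## III. Definitions and Main Results

Fix an identification rate $R_I\ge0$ and a secrecy rate $R_S\ge0$, and put $R=R_I+R_S$.

**Definition 1.** A *schedule* $(R_J(k),R_L(k))_{k\ge1}$ of template and privacy-leakage rates is achievable if, for every $K$, every $\delta>0$, and all large $n$, there are $f_1,\dots,f_K$ and a decoder such that
$$\Pr\{(\widehat W,\widehat S)\ne(W,S(W))\mid W=i\}\le\delta\tag{2}$$
for every $i$ and every assignment of ages in $[1,K]$, and such that, for all $k\in[1,K]$,
$$\tfrac1n\log M_I\ge R_I-\delta,\qquad \tfrac1n\log M_S\ge R_S-\delta,\qquad \tfrac1n\log M_{J,k}\le R_J(k)+\delta,\tag{3}$$
$$\tfrac1nI(X^n;J_k)\le R_L(k)+\delta,\qquad \tfrac1nI(S;J_k)\le\delta.\tag{4}$$

For $K=1$ these are the conditions of [5]. By [5, Theorem 1], the smallest template rate without updating is $\rho_Y(R)$. For noiseless enrollment, the same theorem gives the smallest template rate $\rho_X(R)\le\rho_Y(R)$ and the smallest privacy-leakage rate $\rho_X(R)-R_S$. We define the *excess* of a schedule as
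$$\Delta_k=R_J(k)-\rho_X(R).$$

Both theorems assume that, for some $\mu>0$,
$$P_X(x),\ P_{Y|X}(y|x),\ P_{Z|X}(z|x)\ge\mu\ \text{ for all }x,y,z,\qquad 0<R<I(Y;Z).\tag{5}$$

**Theorem 1.** *Under (5), there is $c>0$, depending only on $\mu$, $|\mathcal X|$, and $R$, with the following property. Every achievable schedule satisfies $\Delta_k>0$ and $R_L(k)\ge\rho_X(R)-R_S$ for all $k$, and for all $K\ge1$,*
$$\sum_{k=1}^K\Delta_k\ge c\log(K+1),\tag{6}$$
$$\sum_{k=1}^K\Delta_k\ge c\log\frac1{\Delta_K}-1.\tag{7}$$

**Theorem 2.** *Assume (5). Let $b_1\ge b_2\ge\dots$ be positive numbers tending to zero, and put $B_k=b_1+\dots+b_k$. An achievable schedule with $\Delta_k=O(b_k)$ exists if and only if*
$$\log(1/b_k)=O(B_k).\tag{8}$$
*If (8) holds, then for every $\gamma>0$ there is $C$ such that the following schedule is achievable:*
$$R_J(k)=\min\{\rho_Y(R)+\gamma,\ \rho_X(R)+Cb_k\},\qquad R_L(k)=R_J(k)-R_S.\tag{9}$$

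The sequence $b_k=1/k$ satisfies (8). Hence an excess of $O(1/k)$ is achievable, an excess of $o(1/k)$ is not, and (6) is tight up to the constant. By (9), the improvement never needs more than an arbitrarily small margin above the storage of [5].

**Remark 2.** Let $X$ be a uniform bit, and let $P_{Y|X}$ and $P_{Z|X}$ be binary symmetric with crossover probabilities $p,q\in(0,\frac12)$. Let $h_2$ be the binary entropy in bits. As $R\uparrow I(Y;Z)$, Mrs. Gerber's lemma shows that $\rho_Y(R)$ tends to one bit and $\rho_X(R)$ to $1-h_2(p)$ bits. For $p=0.1$, updating therefore saves about 47% of the storage. The ratio of the two rates is unbounded as $p\to\frac12$.

**Remark 3.** The slow convergence is due to storage. If all $k$ scans are encoded at once, then [5, Theorem 1] and Lemma 3 below give an exponentially small excess.

**Remark 4.** Positivity of $P_{Z|X}$ cannot simply be dropped. Let $X$ be a uniform bit and let $P_{Z|X}$ erase with probability $q\in(0,1)$, so that $\rho_X(R)=R/(1-q)$. Record $X_t$ once a visit has shown it, and an erasure until then. For large $k$, discard the enrollment data and keep these records on only a fraction $\rho_X(R)/((1-q^{k-1})\log2)$ of the coordinates. Lemma 1 below, which does not use positivity, then gives $\Delta_k=O(kq^k)$.

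## IV. Proofs of Theorems 1 and 2

### A. Achievability (Direct) Part

*Overview*: An inner code splits the coordinates into blocks and keeps a quantization index for each block. At any time a few blocks are being measured again, using counters of bounded entropy. When a measurement ends, the block is quantized anew and its counters are erased. An outer code binds the secret to the whole inner state, counters included, by a code offset as in fuzzy commitment [15].

**Lemma 1.** *Let $R>0$. Suppose that for all $K$ and $\delta>0$ there are a length $\nu$ and RVs $V_k=\phi_k(V_{k-1},Y_k^\nu)$, with $V_0$ constant, such that*
$$H(V_k)\le\nu(R_J(k)+\delta),\qquad I(Z^\nu;V_k)\ge\nu(R-\delta)\qquad(k\in[1,K]).\tag{10}$$
*Then the schedule $(R_J(k),R_J(k)-R_S)$ is achievable.*

(Proof) Let $\delta\le R/6$. By ignoring fewer than $\nu$ symbols, we may assume that $\nu$ divides $n$. Set $M_I=\lceil e^{n(R_I-3\delta)}\rceil$ and $M_S=\lceil e^{n(R_S-3\delta)}\rceil$, so that $M_IM_S\le4e^{n(R-3\delta)}$.

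*Code Generation*: Let $\mathbf V_k$ consist of the $n/\nu$ independent copies of $V_k$ obtained from the scans. Its typical set $\mathcal T_k$ has probability $1-o(1)$ and satisfies $\log|\mathcal T_k|\le H(\mathbf V_k)+n\delta$. Identify $\mathcal T_k$ with a cyclic group, and draw offsets $\pi_k(s)\in\mathcal T_k$, $s\in[1,M_S]$, independently and uniformly.

*Encoding (Enrollment and Update)*: The template is $J_k=\widetilde{\mathbf V}_k\oplus\pi_k(S)$. To form $\widetilde{\mathbf V}_k$, the encoder recovers $\widetilde{\mathbf V}_{k-1}$ from $(J_{k-1},S)$ and applies $\phi_k$ to each component. If the result lies outside $\mathcal T_k$, it substitutes a fixed element of $\mathcal T_k$. Thus $\widetilde{\mathbf V}_k$ is a function of the scans alone, and it equals $\mathbf V_k$ with probability $1-o(1)$.

*Decoding (Identification)*: Let individual $i$ have a template $J(i)$ of age $k$. The pair $(i,s)$ passes if $v=J(i)\ominus\pi_k(s)$ satisfies
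$$P_{Z^n|\mathbf V_k}(z^n|v)>e^{n(R-2\delta)}P_{Z^n}(z^n).$$
The decoder outputs the passing pair if it is unique.

*Analysis of Error Probability*: The true pair passes with probability $1-o(1)$, by (10) and the law of large numbers. A candidate $v$ independent of $Z^n$ passes with probability at most $e^{-n(R-2\delta)}$, by Markov's inequality. This covers every pair with $i\ne W$, for any offsets. On average over $\pi_k$, it also covers the pairs $(W,s)$ with $s\ne S(W)$. The probability that one of these last pairs passes depends only on $\pi_k$, where $k$ is the visitor's age. Fix each $\pi_k$ so that this probability is at most its average. The total error is then at most $4e^{-n\delta}+o(1)$, uniformly in the visitor and the ages.

*Analysis of Template Rate and Secrecy-Leakage*: We have $\log M_{J,k}=\log|\mathcal T_k|\le n(R_J(k)+2\delta)$. Fano's inequality gives $H(\widetilde{\mathbf V}_k)\ge H(\mathbf V_k)-o(n)$, so
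$$I(S;J_k)=H(J_k)-H(\widetilde{\mathbf V}_k)\le n\delta+o(n).$$

*Analysis of Privacy-Leakage Rate*: Given $(J_k,X^n)$, one can simulate a fresh scan and the other templates, and then run the decoder. Hence $H(S|J_k,X^n)=o(n)$, and
$$I(X^n;J_k)\le\log M_{J,k}-I(S;J_k|X^n)\le n(R_J(k)-R_S+5\delta)+o(n).$$
As $\delta$ is arbitrary, the lemma follows. ∎

The inner code uses the following known result.

**Lemma 2** ([16], [17]). *Let $(A^\ell,Z^\ell)$ be i.i.d. copies of $(A,Z)$, and let $0\le r\le I(A;Z)$ and $\delta>0$. For all large $\ell$ there is a map $\psi$ with $H(\psi(A^\ell))\le\ell(\rho_A(r)+\delta)$ and $I(Z^\ell;\psi(A^\ell))\ge\ell(r-\delta)$.*

Exact counts of $m$ observations have entropy of order $\log m$. The next lemma avoids this growth by clipping.

**Lemma 3.** *Let $Z,Z_1,Z_2,\dots$ be conditionally i.i.d. outputs of $P_{Z|X}$ for a single input $X$, and let $0<R<I(X;Z)$. There are constants $h_0,\lambda>0$ and RVs $A_i$, where $A_0$ is constant and $A_i$ is a function of $(A_{i-1},Z_i)$, such that $H(A_i)\le h_0$ for all $i$. Moreover, for all large $m$, we have $I(A_m;Z)\ge R$ and*
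$$\rho_{A_m}(R)\le\rho_X(R)+e^{-\lambda m}.$$

(Proof) Let $\bar X$ be the row $P_{Z|X}(\cdot|X)$. The chain $U-X-Z$ implies $U-\bar X-Z$, so $\rho_{\bar X}\le\rho_X$.

For each pair of different rows, choose a symbol $z$ on which they differ. Choose also a rational number $u/v$ strictly between their two entries and different from every $P_{Z|X}(z|x)$. Put $\xi_i=v\mathbf 1\{Z_i=z\}-u$. After scaling the positive integers $u$ and $v$, we have $|\mathbb E[\xi_i|X=x]|\ge2$ for all $x$. Taken over all pairs of rows, the signs of these means determine $\bar X$. Define a counter by
$$\Phi_0=0,\qquad\Phi_i=\max\{-i,\ \min\{i,\ \Phi_{i-1}+\xi_i\}\},$$
and let $A_i$ be the vector of all these counters.

Condition on $X=x$ and suppose that the mean of $\xi_i$ is at least $2$; the other case is symmetric. The gap $G_i=i-\Phi_i\ge0$ satisfies $G_i\le\max\{0,G_{i-1}+1-\xi_i\}$. Therefore
$$G_i\le\max_{0\le l\le i}\ \sum_{j=l+1}^i(1-\xi_j).$$
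For a small $\lambda_0>0$, common to all counters and all $x$, we have $\mathbb E[e^{\lambda_0(1-\xi_j)}|X=x]\le1$. Reading the sums backward and applying the maximal inequality for nonnegative supermartingales gives $\Pr\{G_i\ge g\mid X=x\}\le e^{-\lambda_0g}$.

Given $X$, the gap thus has bounded mean and hence bounded entropy. So $H(A_i)\le H(X)+H(A_i|X)$ is bounded by a constant $h_0$. Taking $g=i=m$ shows that the signs of the counters yield an estimate $\widehat X$ of $\bar X$ with error probability at most $\varepsilon=|\mathcal X|^2e^{-\lambda_0m}$.

Take an optimal test channel for $\rho_{\bar X}(R+\sqrt\varepsilon)$ and feed it $\widehat X$ instead of $\bar X$. The relevant joint distributions change by at most $\varepsilon$ in total variation, on alphabets of bounded size. Both mutual informations in (1) therefore change by $O(\varepsilon\log(1/\varepsilon))$, which is at most $\sqrt\varepsilon$ for large $m$. The convex function $\rho_X$ is Lipschitz near the interior point $R$. Hence $\rho_{A_m}(R)\le\rho_X(R)+O(\sqrt\varepsilon)$, and $\lambda=\lambda_0/3$ works. ∎

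We now assume (8) and construct inner codes satisfying (10) for the schedule (9).

*Parameter Settings*: After rescaling the sequence, we may assume that $b_1\le1$ and $\log(1/b_k)\le\beta B_k$ for all $k$. Since $b_k\to0$, we have $B_k\to\infty$. Let $k_j$ be the first $k$ with $B_k\ge2^j$, so that $B_{k_j}\le2^j+1$. Fix an integer $\omega\ge5\beta/\lambda$ and put $m_j=\omega2^j$. Then
$$e^{-\lambda m_j}\le b_k\qquad\text{for all }k\le k_{j+2}.\tag{11}$$

Let $j_0$ be large. For $j\ge j_0$, *sweep* $j$ consists of the scans $k_j+1,\dots,k_{j+1}$. Divide it into *rounds* of $m_j$ consecutive scans, ignoring any remainder. Round $i$ ends at $k_{j,i}=k_j+im_j$. Because $b_k$ decreases to zero, for large $j_0$ we have
$$m_j\sum_ib_{k_{j,i}}\ \ge\ B_{k_{j+1}}-B_{k_j}-m_jb_{k_j}\ \ge\ 2^j-1-\omega2^jb_{k_j}\ \ge\ 2^{j-1}.\tag{12}$$

Given $K$ and $\delta$, take $N=\lceil1/b_K\rceil$ blocks of a large length $\ell$, and let $\nu=N\ell$. By (12), $\sum_i2\omega b_{k_{j,i}}\ge1$. So in each sweep we can assign every block to exactly one round, with at most $\lceil2\omega Nb_{k_{j,i}}\rceil$ blocks in round $i$. At any time $k\le K$, the current round then has at most $(2\omega+1)Nb_k$ blocks.

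*Inner Encoding*: At enrollment, each block is quantized by Lemma 2 with $A=Y$ and $r=R$. During its round in sweep $j$, a block keeps its old index and also runs the counters of Lemma 3 on each of its coordinates. At the end of the round, the counters are quantized by Lemma 2 with $A=A_{m_j}$ and $r=R$. The new index replaces the old one, and the counters are erased. The state $V_k$ consists of the $N$ current indexes and the running counters. Only finitely many quantizers are used up to time $K$, so one $\ell$ serves them all.

*Analysis of Rates*: The blocks are independent and each always has an index. Hence $I(Z^\nu;V_k)\ge\nu(R-\delta)$.

Suppose that $k_{j+1}\le k<k_{j+2}$ for some $j\ge j_0$. Then every index comes from sweep $j$ or $j+1$, and (11) gives
$$\tfrac1\nu H(V_k)\le\rho_X(R)+b_k+(2\omega+1)h_0b_k+\delta.$$
No counter runs before sweep $j_0$. So for every $k\le K$ we also have
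$$\tfrac1\nu H(V_k)\le\rho_Y(R)+e^{-\lambda m_{j_0}}+(2\omega+1)h_0b_{k_{j_0}}+\delta\le\rho_Y(R)+\gamma+\delta,$$
provided that $j_0$ is large. Choose $C\ge1+(2\omega+1)h_0$ so large that $\rho_X(R)+Cb_k\ge\rho_Y(R)+\gamma$ for all $k<k_{j_0+1}$. Neither $j_0$ nor $C$ depends on $K$ or $\delta$. Thus (10) holds for the schedule (9), and Lemma 1 completes the direct part. ∎

### B. Converse Part

The excess bounds what the template remembers about the noise. We show that a state which remembers too little about the noise eventually forgets the bio-data as well. Auxiliary letters from Part A are reused here with new meanings.

We begin with an elementary one-step estimate. Comparisons of this kind under bounded likelihood ratios are familiar from distributed estimation [18]. Put $\kappa=2\mu^{-3}$.

**Lemma 4.** *Let $w$ and $w'$ be distributions with all entries at least $\mu$. Let $G$ be a channel, and let $I(w,G)$ be its mutual information under input $w$. Then $\chi^2(wG\|w'G)\le\kappa I(w,G)$.*

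(Proof) Put $p=wG$ and $q=w'G$, and let $G_o$ be the output law for input $o$. Pointwise, $q\ge\mu p$ and
$$(q-p)^2\le\sum_ow'(o)(G_o-p)^2\le\mu^{-1}\sum_ow(o)(G_o-p)^2.$$
Hence $\chi^2(p\|q)\le\mu^{-2}\sum_ow(o)\chi^2(G_o\|p)$. We also have $G_o\le p/\mu$, and $u\log u-u+1\ge\mu(u-1)^2/2$ for $0\le u\le1/\mu$. So $\chi^2(G_o\|p)\le2\mu^{-1}D(G_o\|p)$, and the claim follows. ∎

For the key lemma, let $\Gamma_1,\Gamma_2,\dots$ be channels on $\mathcal X$ with all entries at least $\mu$. For each $x\in\mathcal X$, define a law $\mathbb P_x$ as follows.

- The initial state $\Xi_0$ has a law that does not depend on $x$.
- At step $k$, an observation $O_k\sim\Gamma_k(\cdot|x)$ is drawn independently of the past.
- The state $\Xi_k$ is drawn from a kernel $F_k(\cdot|\Xi_{k-1},O_k)$ that does not depend on $x$.

Write $\mathbb E_x$ and $I_x$ for expectation and mutual information under $\mathbb P_x$. Following [12], we charge the state at time $k$ the cost
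$$\epsilon_k=\sum_{x}\sum_{j=1}^kI_x(O_j;\Xi_k|\Xi_{j-1}).$$

**Lemma 5.** *Let $\alpha>0$. Suppose that for each $k\in[1,2^N-1]$ there are $x,x'$ such that the laws of $\Xi_k$ under $\mathbb P_x$ and $\mathbb P_{x'}$ have total variation distance at least $\alpha$. Then*
$$\sum_{k=1}^{2^N-1}\epsilon_k\ge c_0N,$$
*where $c_0>0$ depends only on $\alpha$, $\mu$, and $|\mathcal X|$.*

(Proof) Denote the sum by $\Sigma$.

*Step 1: Checkpoints.* For $r\in[1,N]$, let $E_r$ be the sum of $\epsilon_k$ over $k\in[2^{r-1},2^r-1]$, and let $m_r$ minimize $\epsilon_k$ on this interval. Then
$$m_r<2^r,\qquad\epsilon_{m_r}\le2^{1-r}E_r.\tag{13}$$
For $r\le0$, put $m_r=0$ and $E_r=0$. Call $r\in[1,N]$ *light* if $E_{r-\ell+1}+\dots+E_r\le\ell$ for all $\ell\ge1$.

Let $F_k^x$ be the transition kernel from $\Xi_{k-1}$ to $\Xi_k$ under $\mathbb P_x$. For an ordered pair $(x,x')$, define
$$\sigma_k=\chi^2\big(F_k^{x'}(\cdot|\Xi_{k-1})\,\big\|\,F_k^x(\cdot|\Xi_{k-1})\big).$$
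Lemma 4 with $w=\Gamma_k(\cdot|x')$ gives $\mathbb E_{x'}\sigma_k\le\kappa\epsilon_k$. For a constant $\eta>0$, let $\mathcal B_r$ be the event that
$$\sum_{m_{r-\ell}<k\le m_r}\sigma_k>\eta\ell\quad\text{for some }\ell\ge1.$$
In Steps 2–5 we find $\eta=\eta(\alpha,\mu)$ such that, for every light $r$ and every pair $(x,x')$,
$$d\big(\mathbb P_x(\Xi_{m_r}\in\cdot),\ \mathbb P_{x'}(\Xi_{m_r}\in\cdot)\big)\le\mathbb P_{x'}(\mathcal B_r)+\alpha/2.\tag{14}$$

We first show that (14) suffices, using the one-sided Hardy–Littlewood inequality. It says that for $u_1,\dots,u_N\ge0$, extended by zero, at most $\eta^{-1}\sum u_r$ indexes $r\in[1,N]$ satisfy $u_{r-\ell+1}+\dots+u_r>\eta\ell$ for some $\ell$. Indeed, choosing such intervals greedily from the right covers all these indexes by disjoint intervals.

With threshold $1$, this inequality shows that at most $\Sigma$ indexes are not light. Applied to each sample path, with $u_r=\sum_{m_{r-1}<k\le m_r}\sigma_k$, it gives $\sum_r\mathbb P_{x'}(\mathcal B_r)\le\kappa\Sigma/\eta$ for each pair. By the hypothesis and (14), every light $r$ has a pair with $\mathbb P_{x'}(\mathcal B_r)\ge\alpha/2$. Therefore
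$$N\le\Big(1+\frac{2\kappa|\mathcal X|^2}{\alpha\eta}\Big)\Sigma,$$
which is the assertion of the lemma.

*Step 2: Old observations have little influence.* Fix a light $r$ and a pair $(x,x')$. Let $L\ge4$ be an integer, and put
$$\ell_0=0,\qquad\ell_i=2^iL\ \ (i\ge1),\qquad t_i=m_{r-\ell_i},\qquad\theta_i=2^{-\ell_i/8}.$$
For $i\ge0$, *segment* $i$ consists of the steps $k$ with $t_{i+1}<k\le t_i$. Larger $i$ means earlier times, and only finitely many segments are nonempty.

Let $k$ lie in segment $i\ge1$. Starting from $\Xi_{k-1}$, perform step $k$ with either $F_k^x$ or $F_k^{x'}$, and all later steps with the kernels for $x$. Let $\iota_k$ be the total variation distance between the two resulting laws of $\Xi_{t_{i-1}}$. It is a function of $\Xi_{k-1}$. Lemma 4 with $w=\Gamma_k(\cdot|x)$ gives
$$\mathbb E_x\iota_k^2\le\kappa I_x(O_k;\Xi_{t_{i-1}}|\Xi_{k-1}).$$

Let $\Theta_i$ be the sum of $\iota_k$ over segment $i$. Since $r$ is light, $E_{r-\ell_{i-1}}\le\ell_{i-1}+1\le\ell_i$. The Cauchy–Schwarz inequality, (13), and $\ell_i-\ell_{i-1}\ge\ell_i/2$ now give
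$$\mathbb E_x\Theta_i^2\le\kappa\,t_i\,\epsilon_{t_{i-1}}\le2\kappa\ell_i2^{-\ell_i/2}.\tag{15}$$

*Step 3: Stopped hybrids.* Say that step $k$ of segment $i$ is a *violation* if
$$\sum_{t_{i+1}<j\le k}\sigma_j>\eta\ell_{i+1},\qquad\text{or if } i\ge1\text{ and }\sum_{t_{i+1}<j\le k}\iota_j>\theta_i.$$
Let $\tau$ be the first violation, with $\tau=\infty$ if there is none up to time $t_0$. The event $\{\tau\le k\}$ is determined by $\Xi_0,\dots,\Xi_{k-1}$.

For $t\in[0,t_0]$, we can therefore define a law $\mathbb H_t$ on $(\Xi_0,\dots,\Xi_{t_0})$ in which step $k$ uses $F_k^{x'}$ if $k\le t$ and $k<\tau$, and uses $F_k^x$ otherwise. Put $\mathbb Q_i=\mathbb H_{t_i}$. Then $\mathbb Q_i=\mathbb P_x$ for all large $i$. Let $d_t$ denote the total variation distance between laws of the tail $(\Xi_t,\dots,\Xi_{t_0})$.

Let $k$ lie in segment $i\ge1$. The laws $\mathbb H_{k-1}$, $\mathbb H_k$, and $\mathbb Q_i$ agree up to time $k-1$. The kernels of $\mathbb H_{k-1}$ and $\mathbb H_k$ differ only at step $k$, and only if $k<\tau$. So their laws of $\Xi_{t_{i-1}}$ are within distance $\mathbb E_{\mathbb Q_i}[\iota_k\mathbf 1\{k<\tau\}]$.

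By the definition of $\tau$, these quantities sum to at most $\theta_i$ over the segment. After time $t_{i-1}$, both $\mathbb Q_i$ and $\mathbb Q_{i+1}$ use the kernels for $x$. Hence $d_{t_{i-1}}(\mathbb Q_i,\mathbb Q_{i+1})\le\theta_i$. Since $d_t$ is nonincreasing in $t$, and $\theta_{j+1}=\theta_j^2\le\theta_j/2$ for $j\ge1$, we obtain
$$d_{t_{i-1}}(\mathbb Q_i,\mathbb P_x)\le\sum_{j\ge i}\theta_j\le2\theta_i\qquad(i\ge1).\tag{16}$$

For $0\le i<j$, the ratio $\mathbb Q_i/\mathbb Q_j$ is the product of the one-step ratios $\Lambda_k=F_k^{x'}/F_k^x$ over the steps with $t_j<k\le t_i$ and $k<\tau$. At such a step, the conditional mean of $\Lambda_k^2$ under $\mathbb Q_j$ is $1+\sigma_k$. Thus $\prod\Lambda_k^2/(1+\sigma_k)$ has mean one. The sum of $\sigma_k$ over these steps is at most $\eta(\ell_{i+1}+\dots+\ell_j)$, so
$$\mathbb E_{\mathbb Q_j}\big[(\mathbb Q_i/\mathbb Q_j)^2\big]\le e^{\eta(\ell_{i+1}+\dots+\ell_j)}.\tag{17}$$

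*Step 4: Violations of the second kind are rare.* We need to transfer (15) from $\mathbb P_x$ to $\mathbb Q_i$. A change of measure over the whole past would cost too much. By (16), however, all but the two most recent segments have been almost forgotten.

Let $i\ge1$. The RV $\Theta_i$ depends only on the states from time $t_{i+1}$ on. So (16) with index $i+2$, (15), and Markov's inequality give
$$\mathbb Q_{i+2}(\Theta_i>\theta_i)\le\mathbb P_x(\Theta_i>\theta_i)+2\theta_{i+2}\le4\kappa\ell_i2^{-\ell_i/4}.$$
Assume $\eta\le1/100$. By (17) and the Cauchy–Schwarz inequality,
$$\mathbb Q_i(\Theta_i>\theta_i)\le e^{3\eta\ell_i}\cdot2\sqrt{\kappa\ell_i}\,2^{-\ell_i/8}\le2\sqrt{\kappa\ell_i}\,2^{-\ell_i/16}.\tag{18}$$

*Step 5: Proof of (14).* The laws $\mathbb P_{x'}$ and $\mathbb Q_0$ agree on every path with $\tau=\infty$. A violation of the first kind implies $\mathcal B_r$. The event that $\tau$ lies in segment $i$ and is a violation of the second kind has the same probability under $\mathbb P_{x'}$ and $\mathbb Q_i$, and it implies $\Theta_i>\theta_i$. Hence
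$$d(\mathbb P_{x'},\mathbb Q_0)\le\mathbb P_{x'}(\tau<\infty)\le\mathbb P_{x'}(\mathcal B_r)+\sum_{i\ge1}\mathbb Q_i(\Theta_i>\theta_i).$$
By (17), $d(\mathbb Q_0,\mathbb Q_1)\le(e^{2\eta L}-1)^{1/2}$. By (16), $d_{t_0}(\mathbb Q_1,\mathbb P_x)\le2\theta_1$. Together with (18), these bounds show that the left side of (14) is at most
$$\mathbb P_{x'}(\mathcal B_r)+\Big[\sum_{i\ge1}2\sqrt{\kappa\ell_i}\,2^{-\ell_i/16}+2\theta_1\Big]+(e^{2\eta L}-1)^{1/2}.$$
Choose $L$ so that the bracket is at most $\alpha/4$. Then choose $\eta\le1/100$ so that the last term is at most $\alpha/4$. This proves (14) and the lemma. ∎

We now return to the CS-BIS. Fix an achievable schedule, a horizon $K$, and a code satisfying (2)–(4). Below, $k\in[1,K]$, and $\delta'$ denotes quantities that vanish as $n\to\infty$ and then $\delta\to0$. Let $T$ be uniform on $[1,n]$ and independent of everything else.

*Analysis of Identification and Secrecy Rates*: This step follows the converse in [5]. Give every template age $k$, let $W$ be uniform, and denote the database by $\mathbf J$. Fano's inequality and the independence of the individuals give
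$$
\begin{aligned}
(1-\delta)\log(M_IM_S)-\log2&\le I(W,S(W);\mathbf J,Z^n)\\
&\le I(W,S(W);\mathbf J)+I(W,S(W),\mathbf J;Z^n)\\
&=I(S;J_k)+I(S,J_k;Z^n).
\end{aligned}
$$
The last line refers to a single individual and a fresh scan of that individual.

Let $U=(T,S,J_k,X^{T-1})$. Then $U-X_T-Z_T$ and $I(X^n;J_k|S)=nI(X_T;U)$. Since $Z^{t-1}$ is obtained from $X^{t-1}$ by independent noise, we also have $I(S,J_k;Z^n)\le nI(Z_T;U)$. Using (3) and (4), we get
$$I(Z_T;U)\ge R_I+\tfrac1n\log M_S-\delta',\qquad\tfrac1nI(X^n;J_k|S)\ge\rho_X(R)-\delta'.\tag{19}$$

*Analysis of Privacy-Leakage Rate*: By (19) and the monotonicity of $\rho_X(r)-r$,
$$\tfrac1nI(X^n;J_k)\ge I(X_T;U)-\tfrac1n\log M_S\ge I(X_T;U)-I(Z_T;U)+R_I-\delta'\ge\rho_X(R)-R_S-\delta'.$$
Hence $R_L(k)\ge\rho_X(R)-R_S$.

*Analysis of Template Rate*: By (3) and (19),
$$0\le\tfrac1nH(J_k|X^n,S)\le\Delta_k+\delta'.\tag{20}$$

We apply Lemma 5 with
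$$\Xi_k=(T,X_{\sim T},S,J_k),\qquad O_k=Y_{k,T},$$
where $\mathbb P_x$ is the conditional law given $X_T=x$. The state $\Xi_0$ is independent of $X_T$. To obtain $\Xi_k$ from $(\Xi_{k-1},O_k)$, one draws the other symbols of $Y_k^n$ from $X_{\sim T}$ and applies $f_k$. This kernel does not depend on $x$, as required.

We first check that every state is informative. The symbols of $X^n$ are independent, so (19) gives
$$I(X_T;\Xi_k)\ge\tfrac1nI(X^n;J_k|S)\ge R/2$$
once $\delta'$ is small. Let $p_x$ be the law of $\Xi_k$ under $\mathbb P_x$. The channel $x\mapsto p_x$ is a degraded version of an erasure channel with erasure probability $\sum_\xi\min_xp_x(\xi)$. Therefore
$$I(X_T;\Xi_k)\le\Big(1-\sum_\xi\min_xp_x(\xi)\Big)\log|\mathcal X|\le|\mathcal X|\log|\mathcal X|\cdot\max_{x,x'}d(p_x,p_{x'}).$$
So the hypothesis of Lemma 5 holds with $\alpha=R/(2|\mathcal X|\log|\mathcal X|)$.

We next bound the cost. Given $(J_{j-1},X^n,S)$, the symbols of $Y_j^n$ are independent and affect $J_k$ only through $J_j$. Given $(X^n,S)$, the templates form a Markov chain. Hence, for $j\le k$,
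$$
\begin{aligned}
nI(O_j;\Xi_k|\Xi_{j-1},X_T)&=\sum_{t=1}^nI(Y_{j,t};J_k|J_{j-1},X^n,S)\\
&\le I(Y_j^n;J_k|J_{j-1},X^n,S)\\
&\le H(J_k|J_{j-1},X^n,S)-H(J_k|J_j,X^n,S).
\end{aligned}
$$
The sum over $j\in[1,k]$ telescopes to $H(J_k|X^n,S)$. Since $P_X(x)\ge\mu$, (20) yields $\mu\epsilon_k\le\Delta_k+\delta'$.

Apply Lemma 5 with $N=\lfloor\log_2(K+1)\rfloor\ge\frac12\log(K+1)$. Letting $n\to\infty$ and then $\delta\to0$ gives $\Delta_k\ge0$ and
$$\sum_{k=1}^K\Delta_k\ge\mu c_0N.$$
This proves (6) with $c=\mu c_0/2$.

To prove (7), stop updating at age $K$, that is, set $J_k=J_K$ for $k>K$. The resulting schedule is achievable. So (6) gives, for every integer $m\ge0$,
$$\sum_{k=1}^K\Delta_k+m\Delta_K\ge c\log(K+m+1).$$
Letting $m\to\infty$ shows that $\Delta_K>0$. Taking $m=\lfloor1/\Delta_K\rfloor$ gives (7) and completes the proof of Theorem 1.

Finally, suppose that $\Delta_k\le Cb_k$ for all $k$. Then (7) gives $c\log(1/(Cb_k))\le CB_k+1$. Since $B_k\ge b_1>0$, condition (8) follows. This completes the proof of Theorem 2. ∎

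## V. Conclusion and Future Works

Under (5), updating lowers the template rate of the CS-BIS from the value found in [5] to the noiseless-enrollment value, and no further. The excess can decay like $1/k$, but its sum over the first $K$ versions is always at least a constant times $\log K$. Condition (8) describes all achievable monotone bounds on the excess, up to constant factors.

We have not determined the best constant in (6), or which channels with zero entries allow a summable excess. Our leakage guarantees concern an attacker who obtains one version of a template. The converse also applies when the attacker keeps all versions, but our construction does not protect against such an attacker, and the achievable schedules in that case remain open.
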